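# Subquadratic Complete Linkage Below $\sqrt2$ Through Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete linkage is one of the standard methods for fitting an ultrametric to a dataset. It repeatedly merges the two clusters whose farthest points are closest, and it takes quadratic time on high-dimensional data. A run is $c$-approximate if each merge costs at most $c$ times the cheapest merge available at that moment. Minimum enclosing balls estimate the cost of a merge within a factor $\sqrt2$, and under the Orthogonal Vectors hypothesis no truly subquadratic algorithm selects one merge among given clusters within a smaller factor.

We show that an entire run can nevertheless beat this factor. For absolute constants $c<\sqrt2$ and $\delta>0$, we give a randomized algorithm that computes a $c$-approximate run in time $O(dn^{2-\delta})$ on $n$ points of $\mathbb R^d$ with $O(\log n)$-bit integer coordinates and $d\le n^{O(1)}$. Both $\sqrt2-c$ and $\delta$ are very small. We also show that, under the moderate-dimension Orthogonal Vectors hypothesis, a $\sqrt{5/3}$-approximate run requires essentially quadratic time. Under this hypothesis, complete linkage therefore has an approximation threshold strictly between $1$ and $\sqrt2$.

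## 1. Introduction

A dendrogram, or equivalently an ultrametric, describes the cluster structure of a dataset at all scales at once. In practice dendrograms are computed by *linkage* algorithms, which start from singletons and keep merging the two closest clusters. Their quadratic running time is the main obstacle to using them on large high-dimensional inputs.

Cohen-Addad et al. (2020; 2021) avoid this obstacle by fitting an ultrametric in two steps. They fix a hierarchy using an approximate minimum spanning tree, and then estimate the *cut weight*

$$\mathrm{CW}(A,B)=\max_{p\in A,\ q\in B}\|p-q\|$$

of each pair of merged clusters. The second paper obtains a $(\sqrt2+\varepsilon)$-estimate in near-linear time from core-sets of minimum enclosing balls.

The cut weight is also the quantity that *complete linkage* minimizes at each step. Here the hierarchy is not known in advance, so one has to search among quadratically many cut weights. In this paper we ask how accurately complete linkage itself can be run in subquadratic time.

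### 1.1. Our Results

We use the notion of approximation of Abboud et al. (2019): every merge must be within a factor $c$ of the best available one (see Section 2).

**Theorem 1.** *Let $c=\sqrt{2-10^{-15}}$. There are a constant $\delta>0$ and a randomized algorithm that, given $n$ distinct points of $\mathbb R^d$ with $O(\log n)$-bit integer coordinates and $d\le n^{O(1)}$, runs in time $O(dn^{2-\delta})$ and outputs a $c$-approximate complete-linkage run with probability at least $2/3$.*

In the Orthogonal Vectors problem (OV), one is given $N$ vectors of $\{0,1\}^D$ and must decide whether two of them have disjoint supports. The moderate-dimension *OV hypothesis* (Gao et al., 2017) states that for no $\gamma>0$ does a randomized algorithm solve OV in time $N^{2-\gamma}D^{O(1)}$.

**Theorem 2.** *If, for some $\gamma>0$, a $\sqrt{5/3}$-approximate complete-linkage run on such inputs can be computed in time $n^{2-\gamma}d^{O(1)}$, then the OV hypothesis is false.*

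Under the hypothesis, the infimum of the ratios achievable in truly subquadratic time thus lies in $[\sqrt{5/3},\sqrt2)$, where $\sqrt{5/3}\approx1.291$. In particular, complete linkage has no subquadratic approximation scheme, while single linkage has one.

The interest of Theorem 1 is that $\sqrt2$ is a real barrier for a single step on arbitrary clusters (Remark 1). To go below it, an algorithm has to choose its early merges so that the later ones are easy to find. The gain is only qualitative: we have not optimized the constants, the algorithm is not practical, and we do not determine the exact threshold.

### 1.2. Related Work

Exact complete linkage can be computed in quadratic time (see Müllner, 2013), and faster algorithms exist in fixed dimension (Krznaric & Levcopoulos, 2002). In high dimension, subquadratic approximations are known for Ward's method and average linkage (Abboud et al., 2019) and for centroid linkage (Bateni et al., 2024).

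Bathie & Lagarde (2025) obtain subquadratic approximation schemes for Kruskal trees, and hence single linkage, for the cut weights of a *given* tree, and for the best ultrametric fit. They do not search for a pair of clusters of small cut weight.

Closest-pair lower bounds (Rubinstein, 2018) apply to the first merge of any linkage algorithm, but the ratio they exclude tends to $1$ as the time exponent tends to $2$. In Theorem 2 the ratio is fixed.

Several ingredients come from earlier work. The enclosing-ball estimate is that of Goel et al. (2001) and Cohen-Addad et al. (2021, Claim 1). Lemma 5 and one step of Claim 5 are energy-decrement arguments in the style of Frieze & Kannan (1999), close to the removal of dense caps by Andoni & Razenshteyn (2015). A regularity lemma is also applied to approximate diameter in arXiv:2612.23332. Agarwal & Sharathkumar (2010) hide an antipodal pair among nearly orthogonal vectors to prove a $\sqrt2$ lower bound for streaming, and Section 4 uses the same basic gadget.

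### 1.3. Technical Overview

Suppose that $B$ has enclosing radius $r$ and that $\mathrm{CW}(A,B)\le1$. The enclosing-ball estimate of this cut weight is at most $r+\sqrt{1-r^2}$, which equals $\sqrt2$ only when $r=1/\sqrt2$. So the estimate is better than $\sqrt2$ whenever one of the two clusters is covered by a constant number of balls of radius below this critical value. We maintain the invariant that two clusters which both lack such a cover are too far apart to need merging.

A cover of constant size can only be lost when many clusters merge at about the same scale. Core-sets let us postpone this. If the union of many clusters has a large radius, then so does the union of a constant number of them, and we merge only those. Two clusters of large radius are automatically far apart, so the scale can advance. What is left over has small radius, and we let it grow until it is far from everything it could still absorb. This restores the invariant.

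The main difficulty is that "far" is certified only by an incomplete search. Many leftovers that the search could not tell to be near each other may later have to merge. We prove that such groups have only few possible centers. If there were many groups, many would share a center, and their members would have many acceptable partners in other groups. A round of random pairing rules this out.

## 2. Preliminaries

The notation $\tilde O$ hides factors polylogarithmic in $n$, and "with high probability" means with probability $1-O(n^{-10})$. Arithmetic operations have unit cost.

### 2.1. Approximate complete linkage

A *run* on a set $X$ of $n$ points starts from the partition into singletons and performs $n-1$ merges of two clusters. It is *$c$-approximate* if, whenever it merges $A$ and $B$, we have $\mathrm{CW}(A,B)\le c\cdot\mathrm{CW}(A',B')$ for all distinct current clusters $A',B'$. Note that $\mathrm{CW}$ can only increase when its arguments grow.

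### 2.2. Enclosing balls and search tools

We write $\rho(S)$ for $\sqrt2$ times the radius of the minimum enclosing ball of $S$. The *center* and *radius* of $S$ are those of this ball.

**Lemma 1** (see Kumar et al., 2003, Lemma 2). *If $S$ has center $z$ and radius $r$, then for every point $p$ there is $q\in S$ with $\|p-q\|^2\ge\|p-z\|^2+r^2$.*

Applying the lemma to a point of $B$ farthest from the center of $A$ gives

$$\mathrm{CW}(A,B)^2\ge\tfrac12\left(\rho(A)^2+\rho(B)^2\right).\tag{1}$$

In particular, $\rho(A)$ is at most the diameter of $A$.

**Lemma 2** (Bădoiu & Clarkson, 2003). *Every finite set $S$ has a subset $C$, called a core-set, with $|C|=O(1/\varepsilon)$ and $\rho(C)\ge\rho(S)/(1+\varepsilon)$.*

The center of $S$ lies in its convex hull. By Maurey's sampling argument, it is therefore within $\varepsilon r$ of the mean of some $\lceil1/\varepsilon^2\rceil$-tuple of points of $S$. For constant $\varepsilon$, the ball, a core-set and such a tuple can be found in time $\tilde O(d|S|^{O(1)})$, by convex quadratic programming and exhaustive search.

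**Lemma 3** (Indyk, 2003; Pagh et al., 2015). *For fixed $\alpha>1$, a set $S$ can be preprocessed in time $\tilde O(d|S|^{1+1/\alpha^2})$ so that an $\alpha$-approximate farthest neighbor of a query is returned in time $\tilde O(d|S|^{1/\alpha^2})$, with high probability.*

**Lemma 4.** *For every $\alpha>1$ there is $\gamma>0$ with the following property. Let $U,V$ be sets of $O(n)$ points such that at most $k$ pairs of $U\times V$ are at distance less than $\alpha\ell$, and let $\beta\in[1/n,1]$. With high probability, all pairs at distance at most $\ell$ can be listed in expected time*

$$\tilde O\left(d(|U|+|V|+k)/\beta+d\beta^\gamma|U||V|\right).$$

*Proof.* Concatenate hash functions of Datar et al. (2004) so that pairs within distance $\ell$ collide with probability $\Omega(\beta)$, and pairs at distance at least $\alpha\ell$ with probability $O(\beta^{1+\gamma})$. Test all collisions in $\tilde O(1/\beta)$ independent tables. □

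## 3. An approximation algorithm below $\sqrt2$

In this section we prove Theorem 1. Set

$$b=10^{-3},\qquad\lambda=\sqrt{1+b^2/2},\qquad\nu=10^{-15},\qquad c=\sqrt{2-\nu}.$$

The other parameters are chosen in the following order.

- A sufficiently small constant $\varepsilon>0$, and $t=1+\varepsilon$.
- The least integer $W$ with $ct^{-W}\le1/2$, and then a sufficiently large constant $K$.
- $\eta=n^{-\delta_1}$ for a sufficiently small constant $\delta_1>0$.
- $m=n^{\delta_2}$, where $\delta_2>0$ is sufficiently small compared with $\delta_1$.

We assume that $n$ is large. We write $o_\varepsilon(1)$ for a quantity that tends to $0$ with $\varepsilon$, uniformly over all inputs.

The algorithm works in *phases*. Phase $i\ge0$ has *scale* $s=t^i$, and it starts with all cut weights between clusters at least $s$. There are $O(\log n)$ phases. **When discussing a phase, we rescale so that $s=1$.**

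Two clusters are *close* if their cut weight is at most $t$, and *mergeable* if it is at most $c$. A family of clusters is *separated* if it contains no close pair. A phase merges only groups of pairwise mergeable clusters, and ends with a separated partition. Every merge is then $c$-approximate, and all clusters have diameter at most $c$.

Some clusters are marked *special*. Every cluster with more than $m$ points is special, as is every cluster that contains a special one. The other clusters are *ordinary*. Special clusters will be few, and are handled at the end of the phase.

### 3.1. Coloring the points

**Lemma 5.** *For some constant $\gamma=\gamma(\varepsilon)>0$, one can compute in expected time $\tilde O(dn^2\eta^\gamma)$, with high probability, a coloring of $X$ with $\eta^{-O(1/\varepsilon^2)}$ colors and a graph $E$ on $X$ with $O(\eta n^2)$ edges such that:*

1. *If $q,q'$ have the same color, $p\notin\{q,q'\}$ is adjacent to neither, and $\|p-q\|\le2$, then $\|p-q'\|^2=\|p-q\|^2\pm O(\varepsilon)$.*
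2. *There are points $\pi(q)$, depending only on the color of $q$, with the following property. If $q_1,\dots,q_T$, with $T\ge2$, are distinct, pairwise non-adjacent and pairwise within distance $2$, then $\|\sum_j(q_j-\pi(q_j))\|^2\le16T+2\varepsilon T^2$.*

*Proof.* Sample $\tilde O(1/\eta)$ points. If $q$ is within distance $4$ of a sampled point, choose one such point as its *anchor* $a_q$ and set $y_q=q-a_q$. With high probability, each point without an anchor has at most $\eta n$ points within distance $4$. All points without an anchor get one common color.

For an anchored $q$ and any $p\in X$, the *test vectors* of $(q,p)$ are $p-a_q$, provided its norm is at most $6$, and $y_p$, provided $p$ is anchored. The pair is *$\theta$-correlated* if $|\langle y_q,v\rangle|>\theta$ for some test vector $v$.

We proceed in rounds. In each round, sample $\tilde O(1/\eta)$ points $p$ and look for one that is $\varepsilon$-correlated with at least $\eta n$ points $q$. If there is none, stop. Otherwise replace each such $y_q$ by $y_q\pm\frac{\varepsilon}{36}v$, where $v$ is the offending test vector as it was at the start of the round. With the right sign, $\|y_q\|^2$ decreases by at least $\varepsilon^2/36$.

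Thus $\|y_q\|\le4$ throughout, each point is updated $O(1/\varepsilon^2)$ times, and there are $O(1/(\eta\varepsilon^2))$ rounds. They take time $\tilde O(dn/\eta^2)$ in total. When we stop, with high probability at most $2\eta n^2$ pairs are $\varepsilon$-correlated.

The color of an anchored $q$ records $a_q$, the value $\|q-a_q\|^2$ rounded to a multiple of $\varepsilon$, and the round, kind of test vector and sign of each update. It determines $\pi(q)=q-y_q$. The graph $E$ consists of the $2\varepsilon$-correlated pairs, together with the pairs within distance $2$ that contain a point without an anchor.

In both properties, all the points $q,q',q_j$ are anchored. Property 1 follows from the identity

$$\|p-q\|^2=\|p-a_q\|^2+\|q-a_q\|^2-2\langle p-a_q,\pi(q)-a_q\rangle-2\langle p-a_q,y_q\rangle.$$

Property 2 follows by expanding $\|\sum_jy_{q_j}\|^2$.

We list $E$ using Lemma 4 with $\beta=\sqrt\eta$. To turn inner products into distances, pad the two sides to norm $6$ using two new coordinates, and try both signs. The test vectors $p-a$ need one call per anchor $a$. Over all calls, the products $|U||V|$ sum to $O(n^2)$ and the values $k$ sum to $O(\eta n^2)$. □

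Each phase begins by computing its own coloring. Clusters containing a point of degree more than $\sqrt\eta\,n$ in $E$ are marked special; there are $O(\sqrt\eta\,n)$ of them. Two sets are *adjacent* if an edge of $E$ joins them.

### 3.2. Searching for a mergeable cluster

Algorithm 1 below designates certain sets as *loads*. A load is a nonempty union of clusters present at the start of its phase, and it is merged into one cluster when it is created. Loads of one phase are disjoint, and a load $L$ created at scale $s$ has $\rho(L)\le t^2s$.

For an ordinary cluster $A$, let $f(A)$ be the largest $\rho(L)$ over the loads $L\subseteq A$, or $0$ if there is none. We maintain the invariant

$$\mathrm{CW}(A,B)\ge\lambda\min(f(A),f(B))\quad\text{for all distinct ordinary }A,B.\tag{2}$$

It holds initially, and a merge that creates no load preserves it. It implies that **in every close pair of ordinary clusters, one cluster has $f\le t/\lambda$.**

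In phase $i$, consider the clusters present at the start of phase $i-W$ (singletons if $i<W$), together with all loads created since then. They form a laminar family. The *parts* of an ordinary cluster $A$ are the maximal members contained in $A$. They partition $A$, and by the choice of $W$ each part has $\rho\le\max(f(A),1/2)$. Claim 4 will show that $A$ has at most $M$ parts, for a constant $M$ depending only on $\varepsilon$ and $K$.

For each part, choose a tuple approximating its center as in Section 2.2. The *signature* of $A$ lists, for each part, the colors of its tuple, the variance of the tuple and the radius of the part. The last two are rounded to multiples of $\varepsilon$. There are $\eta^{-O(1)}$ signatures, which is at most $n^{0.1}$ when $\delta_1$ is small.

**Claim 1.** *Let $P,P'$ be ordinary clusters with the same signature, both disjoint from and non-adjacent to a set $A$. Then $\mathrm{CW}(A,P')\le c$ in each of the following cases:*

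*(a) $f(P)\le1-b$ and $\mathrm{CW}(A,P)\le\lambda t^2$;*

*(b) $f(P)\le t/\lambda$ and $\mathrm{CW}(A,P)\le t$.*

*Proof.* Let $p\in A$, and let $q'$ lie in a part of $P'$ with center $z'$. Let $z$ and $r$ be the center and radius of the corresponding part of $P$.

The average squared distance from $p$ to a tuple equals the squared distance to its mean plus its variance. Property 1 of Lemma 5 thus gives $\|p-z'\|\le\|p-z\|+o_\varepsilon(1)$. If $u$ is the assumed bound on $\mathrm{CW}(A,P)$, Lemma 1 gives

$$\|p-q'\|\le r+\sqrt{u^2-r^2}+o_\varepsilon(1).$$

The function $r+\sqrt{u^2-r^2}$ increases on $[0,u/\sqrt2]$. Up to $o_\varepsilon(1)$, its square is therefore at most

$$\tfrac12\left(1-b+\sqrt{1+2b}\right)^2<2-10^{-7}$$

in case (a), and at most

$$1+\sqrt{1-(1-\lambda^{-2})^2}<2-10^{-13}$$

in case (b). Both bounds are smaller than $c^2$. □

Let $\mathcal P$ be a family of ordinary clusters disjoint from $A$. The procedure $\mathrm{Search}(A,\mathcal P)$ computes $\mathrm{CW}(A,P)$ exactly for the following members $P$ of $\mathcal P$:

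- all members adjacent to $A$;
- one non-adjacent member of each signature, when there is one;
- $n^{0.9}\log^2n$ random members.

It returns a mergeable one if it finds one, and *fails* otherwise. If it fails, then:

- **(S1)** no member satisfies condition (a) or (b) of Claim 1;
- **(S2)** no mergeable member is adjacent to $A$;
- **(S3)** with high probability, at most $n^{0.1}$ members are mergeable with $A$.

### 3.3. A phase of the algorithm

At the start of a phase, an ordinary cluster is *fat* if $f>1-b$. Any other ordinary cluster is *wide* if $\rho>t$, and *narrow* if $\rho\le t$. The phase has four stages.

**Stage 1: extracting core-sets.** We run Algorithm 1, in which $L$ denotes the union of the family $\mathcal L$.

> **Algorithm 1** Loading
>
> 1. Let $\mathcal P$ be the family of narrow clusters.
> 2. Take as *host* $H$ each fat cluster, in decreasing order of $f$. After that, as long as $\mathcal P\ne\emptyset$, remove a cluster from $\mathcal P$ and take it as host. For each host, set $\mathcal L=\emptyset$ and perform Steps 3 and 4.
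> 3. While $|H\cup L|\le m$ and $\mathrm{Search}(H\cup L,\mathcal P)$ returns a cluster $P$:
>    - move $P$ from $\mathcal P$ to $\mathcal L$;
>    - while $L\neq\emptyset$ and $\rho(L)>t^2$, compute a core-set of $L$, remove from $\mathcal L$ the clusters that meet it, and merge these clusters together.
> 4. Merge $H$ with the clusters of $\mathcal L$. If $L\neq\emptyset$, it is a *load*.

The host and the members of $\mathcal L$ are pairwise mergeable at all times. A cluster created in Step 3 is a union of $O(1/\varepsilon)$ narrow clusters and has $\rho>t$. If it is ordinary, we count it as wide. By (1), the wide clusters form a separated family.

From now on, a host includes its load. An ordinary host is *idle* if it was fat and received no load, and *active* otherwise.

**Claim 2.** *The active hosts form a separated family, and (2) holds after Stage 1.*

*Proof.* Let $A$ be an ordinary host processed before an active host $B$. Then $B$ contains a narrow cluster that was in $\mathcal P$ when the last search of $A$ failed. By (S1),

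$$\mathrm{CW}(A,B)>\lambda t^2.\tag{3}$$

This proves the first statement.

Since $\lambda(1-b)\le1$, we only need to check (2) when $f(A),f(B)>1-b$. Both clusters are then hosts; say that $A$ was processed first. If $B$ is active, (3) suffices because $f\le t^2$. If $B$ is idle, then $f(B)$ is unchanged, and by the processing order it was already the smaller of the two values before Stage 1. So the inequality is inherited. □

**Claim 3.** *Consider the loads created in a phase of scale $s'\le1$ that now lie in ordinary clusters. Call two of them linked if they lie in distinct clusters whose cut weight is at most $cs'$. Linked loads are non-adjacent in the graph $E$ of that phase, and with high probability there are at most $n^{1.1}$ linked pairs.*

*Proof.* Let $L,L'$ be linked, with $L$ created first. When the last search of the host of $L$ failed, all the clusters that make up $L'$ were in $\mathcal P$ and were mergeable with that host. Apply (S2) and (S3). □

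**Stage 2: idle hosts.** For each idle host, choose a load attaining $f$, and group the hosts by the phase in which this load was created. The scale $s'$ of that phase satisfies $t^2s'>1-b$, so $cs'\ge t$. Hence there are at most $W$ groups, and by Claim 3 each has at most $n^{1.1}$ close pairs. We run Algorithm 2 on each group.

> **Algorithm 2** Processing a group of idle hosts
>
> 1. Each cluster tests every other one independently with probability $n^{-0.2}\log^2n$. If it finds a close one, it is marked special. Remove the special clusters from the group, and number the others with distinct indices from $\{1,\dots,n\}$.
> 2. Each cluster draws $n^{0.05}\log^2n$ uniform indices from $\{1,\dots,n\}$. Go through the clusters in order. If the current one is unpaired, merge it with the first other cluster it drew that is unpaired and mergeable with it, if any. Both are then *paired*.
> 3. For each unpaired $A$, test all the unpaired clusters adjacent to it. For each signature, also test the other non-adjacent unpaired clusters of that signature, stopping at the first that is not mergeable with $A$.
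> 4. In the graph of close pairs found in Step 3, repeatedly remove a maximal clique and merge it. Mark the result special if the clique has at least $K$ members.

Step 1 marks $\tilde O(n^{0.9})$ clusters in expectation. With high probability, each remaining cluster is close to at most $n^{0.2}$ others, so the graph of close pairs has at most $n^{1.6}$ four-cycles.

If two clusters created in Step 2 are close, their four constituents form such a cycle. Two given disjoint pairs depend on independent draws, so both are formed with probability $\tilde O(n^{-1.9})$. Hence the clusters created in Step 2 form a separated family with probability $1-\tilde O(n^{-0.3})$. Moreover, with high probability,

$$\text{each unpaired cluster is mergeable with at most }n^{0.95}\text{ unpaired clusters of its group.}\tag{4}$$

Step 3 finds every close pair $A,P$ of unpaired clusters. Indeed, by (2) we may assume that $f(P)\le t/\lambda$. If $P$ is not adjacent to $A$, then Claim 1(b) shows that $A$ scans the entire signature of $P$. By maximality, the clusters resulting from Step 4 form a separated family.

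**Stage 3: combining families.** The ordinary clusters now form at most $2W+2$ separated families. We combine them two at a time, setting aside any cluster that becomes special.

Given two families $\mathcal A,\mathcal B$, each $A\in\mathcal A$ calls Search on the unmatched members of $\mathcal B$, and is matched and merged with the result if there is one. Then each unmatched $B\in\mathcal B$ does the same with the unmatched members of $\mathcal A$.

The resulting family is separated. A merged cluster contains a member of each family, so it is close to no other cluster of the result. If two unmatched clusters were close, one of them would have $f\le t/\lambda$, and by (S1) the search of the other would not have failed.

**Claim 4.** *Every ordinary cluster has at most $M$ parts, where $M$ depends only on $\varepsilon$ and $K$.*

*Proof.* In Stage 3, a cluster receives at most one member of each of the original families. So at any time, an ordinary cluster is a union of at most $K_1=O(WK+1/\varepsilon)$ sets, each of which is either a cluster from the start of the phase or a new load. Stage 4 will create no ordinary cluster. We can take $M=K_1^{W+1}$. □

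**Stage 4: special clusters.** Take the special clusters $S$ in turn, skipping those already absorbed. For each $S$, scan once all other clusters $B$, except the special clusters already processed. Estimate $\mathrm{CW}(S,B)$ from below by querying each point of $B$ in the structure of Lemma 3 for $S$, with $\alpha=1.3$. Merge $B$ into $S$ if the estimate is at most $t$.

This merge is allowed because $1.3t\le c$. If the estimate exceeds $t$, the two clusters are not close, and this remains true as they grow. Thus the entire partition is separated at the end of the phase.

### 3.4. Large cliques are rare

It remains to show that Algorithm 2 creates few special clusters in Step 4. This is the heart of the proof.

**Claim 5.** *If (4) holds, then at most $n/m$ cliques in Step 4 of Algorithm 2 have $K$ or more members.*

*Proof.* Suppose that there are more. By (2), each such clique has at most one member with $f>t/\lambda$; discard it.

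Call a part *recent* if it is a load created at a scale $s'$ with $cs'\ge t$, and *old* otherwise. We use the same words for the points of these parts. Then

$$\text{recent parts have radius at most }\frac{t}{\lambda\sqrt2},\qquad\text{old parts have radius at most }0.51.\tag{5}$$

The second bound holds because an old part has $\rho\le\max(1/2,t^3/c)$. Every member of a clique is fat, so it has a part of radius more than $(1-b)/\sqrt2$, and this part is recent.

*A center for each clique.* Choose recent points $q_1,q_2,\dots$ from distinct members of the clique as follows. The point $q_1$ is arbitrary. Let $o_l$ and $V_l$ be the mean and variance of the first $l$ points. Let $q_{l+1}$ be a recent point farthest from $o_l$ among the members not yet used, and put $D_l=\|q_{l+1}-o_l\|^2$. Then

$$lV_l=\sum_{j<l}\frac{j}{j+1}D_j,\qquad D_j\ge\frac{(1-b)^2}{2},\qquad V_l\le\frac{t^2}{2}.$$

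The last inequality holds because the points are pairwise within distance $t$.

Fix a constant $l_0\ge W/\varepsilon$ large enough that the first two relations give $V_l\ge1/2-b-\varepsilon$ for all $l\ge l_0$. If $K$ is large enough, some $l\in[l_0,K-4]$ has $D_l\le t^2/2+\varepsilon$, since otherwise $V_{K-3}>t^2/2$. This choice of $K$ does not depend on $M$.

Put $o=o_l$, and select two members $P,Q$ that contain none of $q_1,\dots,q_l$. Every $p\in P\cup Q$ is within distance $t$ of each of these points, so $\|p-o\|^2+V_l\le t^2$. Therefore, for $p\in P\cup Q$,

$$\|p-o\|^2\le\begin{cases}1/2+o_\varepsilon(1)&\text{if }p\text{ is recent},\\ 1/2+b+o_\varepsilon(1)&\text{in all cases.}\end{cases}\tag{6}$$

*Many cliques share a center.* Divide $q_1,\dots,q_l$ into at most $W$ classes according to the phase in which their part was created. In a class of scale $s'$, the points are pairwise within distance $t\le cs'\le2s'$. By Claim 3, they are pairwise non-adjacent in the graph of that phase.

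Drop the singleton classes, which moves the mean by $O(W/l)$. Replace each remaining point by its image under the map $\pi$ of its phase. By property 2 of Lemma 5 and the Cauchy–Schwarz inequality, this moves the mean by $O(\sqrt{W/l}+\sqrt\varepsilon)$.

So $o$ is within $O(\sqrt\varepsilon)$ of a point determined by at most $K$ pairs (phase, color). There are $\eta^{-O(1)}$ such points. Keep the cliques with the most frequent one, and take it as the origin. Then (6) holds with $o=0$ for all the cliques kept.

*A well-spread subfamily.* In each clique, list the parts of $P$ and then those of $Q$, and let $z_1,z_2,\dots$ be their centers. These have norm at most $1$. Keeping a constant fraction of the cliques, we may assume that the two numbers of parts are the same in all cliques. We may also assume that the radius of the $j$-th part and the norm $\|z_j\|$ agree across cliques up to $\varepsilon$.

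Let $\zeta=1/(40mM)$, and start with vectors $\mu_j=0$. Suppose that, for some $j$ and some $v$ with $\|v\|\le1$, more than a $\zeta$ fraction of the cliques have $|\langle z_j-\mu_j,v\rangle|>\varepsilon$. Replacing $v$ by $-v$ if needed, at least a $\zeta/2$ fraction have $\langle z_j-\mu_j,v\rangle>\varepsilon$. Keep only these, and add $\varepsilon v$ to $\mu_j$.

This decreases $\|z_j-\mu_j\|^2$ by at least $\varepsilon^2$ in every clique kept, so it can be repeated at most $2M/\varepsilon^2$ times. In the final family $\mathcal F$ we have $\|z_j-\mu_j\|\le\|z_j\|$ for all $j$. When $\delta_1$ and $\delta_2$ are small,

$$|\mathcal F|\ge n\,\eta^{O(1)}m^{-O(1)}\ge n^{0.96}.$$

Call two cliques of $\mathcal F$ *compatible* if $|\langle z_j-\mu_j,p\rangle|\le\varepsilon$ whenever $z_j$ is a center from one of them and $p$ is a point of a selected member of the other. A clique has at most $2m$ such points and $2M$ centers. In each of the two directions, the condition therefore fails for at most a fraction $4mM\zeta=1/10$ of the ordered pairs. So some clique is compatible with at least $0.8|\mathcal F|-1>n^{0.95}$ others.

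*Compatible cliques have mergeable members.* Let $P,Q$ and $P',Q'$ be the selected members of two compatible cliques. We show that $\mathrm{CW}(P,Q')\le c$, which contradicts (4).

Suppose that $p\in P$ and $q\in Q'$ satisfy $\|p-q\|>c$, and put $\sigma=\|p+q\|$. The parallelogram law gives

$$\sigma^2+c^2<2\|p\|^2+2\|q\|^2.\tag{7}$$

Let $z'$ and $r$ be the center and radius of the part of $Q'$ containing $q$. Let $z$ be the corresponding center in $Q$, and $\mu$ the corresponding vector $\mu_j$. Since $P$ and $Q$ are close, Lemma 1 gives $\|p-z\|^2\le1-r^2+o_\varepsilon(1)$. Also $\|q-z'\|^2\le r^2$. Adding these inequalities and using (7),

$$\langle p,z\rangle+\langle q,z'\rangle\ge\|z'\|^2-\nu/4-o_\varepsilon(1).$$

On the other hand,

$$\langle p,z\rangle+\langle q,z'\rangle=\langle p+q,\ z+z'-\mu\rangle-\langle p,z'-\mu\rangle-\langle q,z-\mu\rangle\le2\sigma\|z'\|+o_\varepsilon(1).$$

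Here we used compatibility and $\|z+z'-\mu\|\le\|z\|+\|z'\|$. Together, the two bounds give $\|z'\|\le2\sigma+\sqrt\nu/2+o_\varepsilon(1)$. Since $\|z'\|\ge\|q\|-r\ge c-\|p\|-r$, we obtain

$$c-\|p\|-r\le2\sigma+\sqrt\nu/2+o_\varepsilon(1).\tag{8}$$

As $P'$ and $Q'$ are close, the same inequality holds with the roles of $p$ and $q$ exchanged. There are two cases, and in both we omit the $o_\varepsilon(1)$ terms.

- Both points are recent. By (6) and (7), $\sigma\le\sqrt\nu$, so the right side of (8) is less than $8\cdot10^{-8}$. By (5) and (6), the left side is at least $c-(1+1/\lambda)/\sqrt2>1.7\cdot10^{-7}$.
- One point is old, say $q$. Then $\sigma\le\sqrt{4b+\nu}$, so the right side is less than $0.13$. The left side is at least $c-\sqrt{1/2+b}-0.51>0.19$.

Both cases are impossible when $\varepsilon$ is small. □

### 3.5. Running time

**Claim 6.** *Outside failure events of total probability $o(1)$, the expected running time is $O(dn^{2-\delta})$ for a constant $\delta>0$.*

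*Proof.* Each of the $O(\log n)$ phases fails with probability $\tilde O(n^{-0.3})$. Its coloring costs $\tilde O(dn^2\eta^\gamma)$. It computes $O(n)$ balls, core-sets and signatures, at cost $\tilde O(dm^{O(1)})$ each.

Store each family as lists indexed by signature. A union of ordinary clusters with at most $m$ points is adjacent to at most $m\sqrt\eta\,n$ clusters, and one exact test costs $O(dm^2)$. There are $O(n)$ searches per phase. Using (4) for Step 3 of Algorithm 2, Stages 1 to 3 cost

$$\tilde O\left(dn\,m^{O(1)}\left(\sqrt\eta\,n+n^{0.95}\right)\right).$$

At most $n/m$ clusters are special because of their size. In each phase, the degree rule marks $O(\sqrt\eta\,n)$ clusters, and Step 1 of Algorithm 2 marks $\tilde O(n^{0.9})$ in expectation. By Claim 5, its Step 4 marks at most $Wn/m$. The expected number of special clusters is thus $\tilde O(n/m)$.

In Stage 4, we maintain the growing set $S$ as $O(\log n)$ static structures, rebuilt by doubling. The processed clusters are disjoint, each is queried at most $n$ times, and $1/1.3^2<0.6$. By concavity, the expected cost is

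$$\tilde O\Big(dn^{1.6}+dn\,\mathbb E\sum_S|S|^{0.6}\Big)=\tilde O\left(dn^2/m^{0.4}\right).$$

All these bounds are $O(dn^{2-\delta})$ for some $\delta>0$ when $\delta_2\ll\delta_1\ll1$. □

Theorem 1 follows from Section 3.3 and Claim 6, by stopping the algorithm after a suitable constant multiple of this time bound.

## 4. A lower bound at $\sqrt{5/3}$

We now prove Theorem 2. Section 3 shows that an approximate run has real freedom in its early merges. The reduction must therefore force the run to build the clusters that encode the OV instance.

Let $u_1,\dots,u_N\in\{0,1\}^D$ be the instance; we may assume that no vector is zero. Give the vectors distinct labels of $\ell=\lceil\log_2N\rceil$ bits. Set $\kappa_0=0$, and $\kappa_j=1.68^{\,j-4}$ for $1\le j\le4$. Define sets of *addresses* by

$$I_4=\{*\},\qquad I_{j-1}=I_j\times I_j\times[D]\times[\ell].$$

Take orthonormal vectors $e_\omega$, one for each address $\omega$ of level at most $3$.

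**The trees.** Each input vector $u$ has a tree $T_u$ with root $*$ at level $4$. A node $\alpha$ of level $j\ge1$ has the children $(\alpha,\beta,h,i)$ for all $\beta\in I_j$, all $h$ in the support of $u$ and all $i\in[\ell]$. With $w_j=\sqrt{(\kappa_j-\kappa_{j-1})/2}$, the edge to this child carries the vector

$$\begin{cases}+w_j\,e_{(\alpha,\beta,h,i)}&\text{if bit }i\text{ of the label of }u\text{ is }0,\\ -w_j\,e_{(\beta,\alpha,h,i)}&\text{otherwise.}\end{cases}$$

**The points.** In new coordinates, choose vectors $\xi_u$ whose pairwise squared distances lie in $[0.48,0.485]$. For instance, read each label as a polynomial of degree less than $\ell$ over a prime field of size between $100\ell$ and $200\ell$, and scale the indicator vector of its graph to squared norm $0.2425$.

Each leaf of $T_u$ gives one point: the sum of $\xi_u$ and the vectors on its path from the root. There are $n\le N(D\ell)^{15}$ points in dimension $(D\ell)^{O(1)}$. A *$j$-block* is the set of points below a node of level $j$.

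**Claim 7.** *The following hold.*

1. *Two points of one tree whose least common ancestor has level $j$ are at squared distance $\kappa_j$.*
2. *If $u,v$ are orthogonal, all squared distances between $T_u$ and $T_v$ are at most $1.485$.*
3. *If $T_u,T_v$ are distinct trees and $u,v$ are not orthogonal, then $\mathrm{CW}(A,B)^2\ge0.48+2\kappa_j$ for all $j$-blocks $A$ of $T_u$ and $B$ of $T_v$.*

*Proof.* Distinct edges of one tree use distinct coordinates, which gives the first statement. The trees of orthogonal vectors use disjoint sets of coordinates $e_\omega$, and each path sum has squared norm $1/2$. This gives the second.

For the third, take $h$ in both supports and a position $i$ where the labels differ. For nodes $\alpha$ of $T_u$ and $\beta$ of $T_v$ at the same positive level, the edges to $(\alpha,\beta,h,i)$ and $(\beta,\alpha,h,i)$ carry opposite vectors. Descend in this way from the roots of the two blocks. The squared distance between the two leaves reached is at least $0.48+\sum_{k\le j}4w_k^2=0.48+2\kappa_j$. □

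**Claim 8.** *If the instance has an orthogonal pair, then in every $\sqrt{5/3}$-approximate run, the first merge between different trees joins the trees of an orthogonal pair.*

*Proof.* Consider the run up to that merge. Suppose first that some tree is not yet a single cluster. Let $j\ge1$ be the least level at which some block is not contained in one cluster. We show by induction that every cluster is a union of $(j-1)$-blocks inside a single $j$-block. This holds initially.

Under this hypothesis, two clusters lie in a common $j$-block, so the next merge has squared cost at most $\frac53\kappa_j$. A merge between different $j$-blocks of one tree has squared cost at least $1.68\kappa_j$ and is not allowed. This preserves the induction hypothesis.

A merge between the trees of non-orthogonal vectors has squared cost at least $0.48+2\kappa_{j-1}$, and it is not allowed either. Indeed, for $j=1$ we have $\frac53\kappa_1<0.36$, and for $j\ge2$,

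$$\tfrac53\kappa_j-2\kappa_{j-1}\le\tfrac53-\tfrac{2}{1.68}<0.477.$$

Suppose now that every tree is a single cluster. The orthogonal pair limits the squared cost of the next merge to $\frac53\cdot1.485=2.475$. Every non-orthogonal pair has squared cost at least $2.48$. □

All the comparisons in Claim 8 hold with a constant margin. They remain valid after scaling and rounding the coordinates to $O(\log n)$-bit integers. If necessary, we first duplicate input vectors so that $N\ge D$, which ensures $d\le n^{O(1)}$.

To decide OV, compute an approximate run and test the two vectors involved in its first merge between different trees. An algorithm with running time $n^{2-\gamma}d^{O(1)}$, where we may assume $\gamma\le1$, then solves OV in time $N^{2-\gamma}(D\log N)^{O(1)}$. Theorem 2 follows.

**Remark 1.** Omit the vectors $\xi_u$ and take the $N$ trees as given clusters. The same computation gives cut weight exactly $1$ for orthogonal pairs and $\sqrt2$ for all other pairs. Under the OV hypothesis, no truly subquadratic algorithm can therefore select one merge among arbitrary clusters within any fixed factor below $\sqrt2$. Theorem 1 avoids this bound because the clusters it searches among are its own, and satisfy (2).
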